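\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{exe}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\LSC}{\mathrm{LSC}}

\begin{document}
\begin{center}
{\large\bf Stability of Wijsman and slice convergences\\ under addition of the norm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
We determine the Banach spaces in which Wijsman convergence and slice convergence of nets of lower semicontinuous functions survive the addition of the norm. For Wijsman convergence, they are the spaces, such as $\ell_1$, in which every type is a constant plus the distance to a point. For slice convergence, they are the Hilbert spaces and the $\ell_2$-sums of a space of the previous kind with a finite-dimensional Euclidean space. The problem is solved at the same time for every convex increasing function of the norm. In an infinite-dimensional reflexive space, and in a separable space without the Schur property, stability of slice convergent sequences already forces the norm to be Hilbertian.

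\medbreak\noindent
\textbf{Keywords:} Wijsman convergence, slice convergence, uniform infimum, slope, type, Hilbert space, $L^2$-summand.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 49J45, 49J52, 46B20, 46C15.

\section{Introduction}

Slice convergence of nonconvex lower semicontinuous functions was introduced by Geoffroy and Lassonde \cite{GL00,GL03} under the name of ball-affine convergence. Lassonde \cite[Theorem 3.4]{Las18} showed that it amounts to Wijsman convergence of all the linear perturbations $f_n+x^*$. His stability theorems for subdifferentials \cite[Theorems 6.2 and 6.3]{Las18} concern sums $f_n+\varphi_n$ with $\varphi_n$ convex Lipschitz, and the convergence of these sums is an assumption. One would like to deduce it from the convergence of $(f_n)_n$, at least for the simplest convex penalty. \emph{If $f_n$ converges to $f$, does $f_n+\|\cdot\|$ converge to $f+\|\cdot\|$?}

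For epi-convergence the answer is trivially yes. For slice convergence of convex functions, sum theorems hold under qualification conditions, with no geometric assumption on the space \cite{Lah96,EM04}. Without convexity, the answer depends on the isometric structure of the space. Call a Banach space \emph{conical} if every bounded net has a subnet $(z_\alpha)$ such that, for some point $a$ and some $r\ge0$, $\lim_\alpha\|z_\alpha-x\|=r+\|x-a\|$ for all $x$. Finite-dimensional spaces and $\ell_1$ are conical. For nets of functions we prove the following (Theorems \ref{thW} and \ref{thS}):
\smallbreak
\emph{Adding the norm preserves Wijsman convergence on $X$ if and only if $X$ is conical. It preserves slice convergence if and only if $X$ is a Hilbert space or $X=E\oplus_2Y$ with $E$ finite-dimensional Euclidean and $Y$ conical.}
\smallbreak\noindent
The answers are the same for $\|\cdot\|^p$ when $1\le p\le2$; when $p>2$, only the conical spaces remain. For sequences, the statement on Wijsman convergence holds in every separable space, and the one on slice convergence holds in reflexive spaces and in separable spaces without the Schur property (Theorem \ref{thseq}).

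The closest earlier result we know of is due to Borwein and Vanderwerff \cite{BV94}: Wijsman and slice convergence of \emph{convex} sets coincide exactly when the dual norm is weak$^*$-Kadec. Our method is different. We attach to a bounded net the convex function $\tau=\lim_\alpha\|z_\alpha-\cdot\|$ and show that stability forces suitable points at which $\tau$ has slope less than one to differ by vectors of a Hilbertian summand of the space.

\medbreak
{\it Notation.}
$X$ is a nonzero real Banach space with dual $X^*$, and $\LSC(X)$ is the set of lower semicontinuous functions $X\to\R\cup\{\infty\}$. We write $B_\lambda(x)$ for the closed ball of center $x$ and radius $\lambda\ge0$, and $d_S$ for the distance to a set $S$. The symbol $\oplus_2$ denotes a direct sum, possibly with a trivial summand, in which $\|u+y\|^2=\|u\|^2+\|y\|^2$. The \emph{slope} \cite{DMT80} of a convex continuous function $f$ at $x$ is
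$$
|\nabla f|(x)=\min\{\theta\ge0: f(y)\ge f(x)-\theta\|y-x\|\ \text{ for all } y\in X\}.
$$
If $f$ is also bounded from below, Ekeland's principle \cite{Eke74} provides, for all $x\in X$ and $\theta>0$, a point $c$ with $f(c)+\theta\|c-x\|\le f(x)$ and $|\nabla f|(c)\le\theta$.

\section{Convergences of functions and radial penalties}

The \emph{uniform infimum} of $f$ on a ball $B=B_\lambda(x)$ is $r_B(f):=\sup_{\delta>0}\inf_{B_{\lambda+\delta}(x)}f$.

\begin{defn}
A net $(f_\alpha)\subset\LSC(X)$ is \emph{Wijsman convergent} to $f\in\LSC(X)$ if
$$
{\rm (W)}\ \left\{
\begin{array}{rl}
{\rm (i)} & \limsup_\alpha\inf_Vf_\alpha\le\inf_Vf\ \text{ for every open set }V;\smallskip\\
{\rm (ii)} & r_B(f)\le\liminf_\alpha\inf_Bf_\alpha\ \text{ for every closed ball }B.
\end{array}\right.
$$
It is \emph{slice convergent} to $f$ if $(f_\alpha+x^*)$ is Wijsman convergent to $f+x^*$ for every $x^*\in X^*$.
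\end{defn}

For sequences these are the global notions of \cite{Las18}, by Theorems 3.4 and 4.1 of that paper. Both convergences pass to subnets and are invariant under translations of $X$. Condition (i) is unaffected by the addition of a continuous function, so only (ii) is at stake below.

\begin{defn}
A \emph{radial penalty} is a function $\varphi=\gamma(\|\cdot\|)$ with $\gamma:[0,\infty)\to\R$ convex and strictly increasing. It is \emph{subquadratic} if $t\mapsto\gamma(\sqrt t)$ is concave. It \emph{preserves} Wijsman (resp.\ slice) convergence if, whenever a net $(f_\alpha)\subset\LSC(X)$ converges to $f\in\LSC(X)$ in this sense, so does $(f_\alpha+\varphi)$ to $f+\varphi$.
\end{defn}

Throughout, $\varphi=\gamma(\|\cdot\|)$ is a radial penalty. It is Lipschitz on bounded sets. The penalty $\|\cdot\|^p$, $p\ge1$, is subquadratic exactly when $p\le2$.

\begin{exe}
The norm of $\ell_2$ does not preserve Wijsman convergence. Let $(e_n)_{n\ge0}$ be the canonical basis, and let $f$ and $f_n$ be the indicator functions of $S=\{0,2e_0\}$ and $S\cup\{e_0+e_n\}$. Since
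$$
d_S(x)^2\le\|x-e_0\|^2+1=\lim_n\|x-e_0-e_n\|^2,
$$
the sequence $(f_n)_n$ is Wijsman convergent to $f$. But for $B=B_{\sqrt2}(2e_0)$ and $n\ge1$ we have $r_B(f+\|\cdot\|)=2$ and $\inf_B(f_n+\|\cdot\|)=\sqrt2$.
\end{exe}

\section{Types and Hilbertian summands}

As in Krivine--Maurey \cite{KM81}, a bounded net $(z_\alpha)\subset X$ is said to \emph{generate the type} $\tau$ if
$$
\tau(x)=\lim_\alpha\|z_\alpha-x\|\quad\text{for all }x\in X.
$$
By Tychonoff's theorem, every bounded net has a subnet that generates a type. A type is convex and $1$-Lipschitz, and $\|x-y\|\le\tau(x)+\tau(y)$. Hence, if $\inf\tau=0$, minimizing sequences of $\tau$ converge to a point $a$, and then $z_\alpha\to a$ and $\tau=\|\cdot-a\|$. If $\inf\tau>0$, the net has no convergent subnet, so $X$ is infinite-dimensional.

We also attach to the net the $1$-Lipschitz function
$$
\omega(x):=\sup_{\|x^*\|\le1}\limsup_\alpha\,\la x^*,z_\alpha-x\ra\le\tau(x).
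$$
Every weak$^*$ cluster point $w\in X^{**}$ of the net satisfies $\|w-x\|\le\omega(x)$. We call $x$ an \emph{inner point} if $\omega(x)<\tau(x)$. A convergent net has no inner point, so the existence of one implies $\inf\tau>0$. Passing to a subnet leaves $\tau$ unchanged and does not increase $\omega$.

\begin{defn}
$X$ is \emph{conical} if every type on $X$ has the form $r+\|\cdot-a\|$ with $r\ge0$ and $a\in X$.
\end{defn}

\begin{exe}
Finite-dimensional spaces are conical. So are the $\ell_1$-sums of arbitrary families of finite-dimensional spaces, and their weak$^*$ closed subspaces. Indeed, a bounded net has a subnet converging coordinatewise to some $a$, and along it $\|z_\alpha-a+v\|-\|z_\alpha-a\|\to\|v\|$, first for finitely supported $v$, then for all $v$ by density. This identity is classical: see Lim \cite{Lim80}, and property $(m_1^*)$ of Kalton and Werner \cite{KW95}.
\end{exe}

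Let $J:=\{(x,j)\in X\times X^*:\|x\|=\|j\|=\la j,x\ra=1\}$. The following seminorm measures how far the derivative of the norm in the direction $d$ is from being linear on the unit sphere:
$$
\nu(d):=\inf_{x^*\in X^*}\ \sup_{(x,j)\in J}|\la j,d\ra-\la x^*,x\ra|.
$$
Since $\nu\le\|\cdot\|$, its kernel $H$ is a closed subspace.

\begin{prop}\label{summand}
$H$ is a Hilbert space, and $X=H\oplus_2Y$ for a closed subspace $Y$.
\end{prop}

\begin{proof}
Let $e\in H$. Every unit vector occurs as a first component in $J$, so a minimizing sequence in the definition of $\nu(e)$ is Cauchy. Thus there is a unique $Te\in X^*$ with $\la j,e\ra=\la Te,x\ra$ on $J$. The map $T$ is linear, $\|Te\|\le\|e\|$ and $\la Te,e\ra=\|e\|^2$. By homogeneity, the only subgradient at $t$ of the convex function $t\mapsto\frac12\|x+te\|^2$ is $\la Te,x+te\ra$. Integration gives
$$
\|x+e\|^2=\|x\|^2+2\la Te,x\ra+\|e\|^2\qquad(x\in X,\ e\in H).
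$$
So $H$ is a Hilbert space with inner product $(e|e')=\la Te,e'\ra$. Let $Y$ be the intersection of the kernels of the $Te$, $e\in H$. For $x\in X$, the Riesz theorem gives $u\in H$ with $\la Te,x\ra=(e|u)$ for all $e\in H$, that is, $x-u\in Y$. The displayed identity now shows that $X=H\oplus_2Y$.
\end{proof}

The elements of $H$ are the \emph{$L^2$-summand vectors} of $X$, and Proposition \ref{summand} is essentially known: see Aizpuru and Garc\'{\i}a-Pacheco \cite{AG06}. We gave the proof because we need the description of $H$ through $\nu$.

\section{Sufficient conditions for stability}

\begin{lem}\label{suff}
Assume that every bounded net in $X$ has a subnet $(z_\alpha)$ generating a type $\tau$ with the following property: for all $c\in X$ and $\eps>0$ there are $b\in X$ and a continuous affine function $\ell$ such that
\begin{equation}\label{maj}
\|b-c\|+\tau(b)\le\tau(c),\qquad \varphi\le\ell\ \text{ on }B_{\tau(b)}(b),\qquad
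\limsup_\alpha\ell(z_\alpha)\le\gamma(\tau(0))+\eps.
\end{equation}
Then $\varphi$ preserves slice convergence. If $\ell$ can always be taken constant, $\varphi$ also preserves Wijsman convergence. The same holds with sequences and subsequences in place of nets and subnets.
\end{lem}

\begin{proof}
Let $(f_\alpha)$ converge to $f$. Linear perturbations of a slice convergent net are slice convergent, so in both cases it is enough to check (W)(ii) for $(f_\alpha+\varphi)$. Suppose it fails on $B_\lambda(c)$. Along a subnet we find points $z_\alpha\in B_\lambda(c)$, and numbers $t\in\R$, $\eps>0$, $\delta>0$, with
\begin{equation}\label{fail}
(f_\alpha+\varphi)(z_\alpha)\le t,\qquad f+\varphi\ge t+3\eps\ \text{ on }B_{\lambda+\delta}(c).
\end{equation}
Pass to a further subnet, take $b$ and $\ell$ as in \eqref{maj}, and put $\rho=\tau(b)$. Since $\tau(c)\le\lambda$, we have $B_{\rho+\delta}(b)\subset B_{\lambda+\delta}(c)$. Decreasing $\delta$, we may assume $\varphi\le\ell+\eps$ on $B_{\rho+\delta}(b)$. So $r_B(f+\ell)\ge t+2\eps$ for $B=B_{\rho+\delta/2}(b)$. On the other hand, $z_\alpha\in B$ eventually and $\varphi(z_\alpha)\to\gamma(\tau(0))$, whence $\limsup_\alpha\inf_B(f_\alpha+\ell)\le t+\eps$. This contradicts (W)(ii) for $(f_\alpha+\ell)$.
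\end{proof}

\begin{prop}\label{positive}
{\rm (a)} If $X$ is conical, every radial penalty preserves both Wijsman and slice convergence.

{\rm (b)} If $X$ is a Hilbert space, or $X=E\oplus_2Y$ with $E$ finite-dimensional Euclidean and $Y$ conical, every subquadratic radial penalty preserves slice convergence.
\end{prop}

\begin{proof}
(a) If $\tau=r+\|\cdot-a\|$, then \eqref{maj} holds with $b=a$ and the constant $\ell=\gamma(r+\|a\|)$.

(b) Convergent nets are handled as in (a), so let $\inf\tau>0$. It suffices to find $b$ and an affine $\ell$ with $\|b-c\|+\tau(b)\le\tau(c)$, $\|\cdot\|^2\le\ell$ on $B_{\tau(b)}(b)$ and $\ell(z_\alpha)\to\tau(0)^2$. Indeed, the concave increasing function $t\mapsto\gamma(\sqrt t)$ has a nondecreasing affine majorant $\Lambda$ that is exact at $\tau(0)^2$, and then $\Lambda\circ\ell$ satisfies \eqref{maj}.

In a Hilbert space, take $b=c$ and $\ell(x)=\|x\|^2+\tau(c)^2-\|x-c\|^2$.

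In $E\oplus_2Y$, write $z_\alpha=(u_\alpha,y_\alpha)$. Along a subnet, $u_\alpha\to u$ and $(y_\alpha)$ generates on $Y$ a type $r+\|\cdot-a\|$ with $r>0$. Thus
$$
\tau(v,y)^2=\|u-v\|^2+(r+\|y-a\|)^2.
$$
Given $c=(c_1,c_2)$, put
\begin{equation}\label{center}
s=\frac{r}{r+\|c_2-a\|},\qquad b_1=u+s(c_1-u),\qquad b=(b_1,a).
\end{equation}
Then $\tau(b)=s\tau(c)$ and $\|b-c\|=(1-s)\tau(c)$. Let $(v,y)\in B_{\tau(b)}(b)$ and $t=\|y-a\|$, so that
$$
t^2-r^2\le\|u-b_1\|^2-\|v-b_1\|^2=-\|v-u\|^2-2(u-b_1\,|\,v-u).
$$
With $k=1+\|a\|/r$, the inequality $2t\le r+t^2/r$ gives
$$
\|y\|^2\le(\|a\|+t)^2\le(\|a\|+r)^2+k(t^2-r^2).
$$
Adding $\|v\|^2$, we obtain
$$
\|(v,y)\|^2\le\tau(0)^2+2\big(u-k(u-b_1)\,\big|\,v-u\big)-(k-1)\|v-u\|^2.
$$
Since $k\ge1$, the first two terms on the right define the required $\ell$.
\end{proof}

\section{Stability of Wijsman convergence}

The next lemma is a partial converse of Lemma \ref{suff}. If the slope of $\tau$ at $c$ is less than one, the first condition in \eqref{maj} forces $b=c$, so one expects an affine majorant on the ball $B_{\tau(c)}(c)$ itself.

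\begin{lem}\label{test}
Let $(z_\alpha)$ generate a type $\tau$ with $m:=\inf\tau>0$. Let $a,c\in X$ with $|\nabla\tau|(c)<1$, and let $\rho=\tau(c)$.

{\rm (a)} If $\varphi$ preserves Wijsman convergence, then $\tau(a)=\rho+\|a-c\|$.

{\rm (b)} If $\varphi$ preserves slice convergence and $c$ is an inner point, then for every $\eps>0$ there is $x^*\in X^*$ such that, for cofinally many $\alpha$,
\begin{equation}\label{nec}
\gamma(\|x-a\|)\le\gamma(\tau(a))+\eps+\la x^*,x-z_\alpha\ra\quad\text{for all }x\in B_\rho(c).
\end{equation}
This conclusion also holds with $\gamma$ replaced by the identity in \eqref{nec}.

When $(z_\alpha)$ is a sequence, it is enough that $\varphi$ preserve the convergence of sequences.
\end{lem}

\begin{proof}
By translation invariance, $g:=\varphi(\cdot-a)$ preserves the same convergence as $\varphi$. Put $k=\gamma(\tau(a))$ and $\theta=|\nabla\tau|(c)$. Let $\delta\in(0,m)$ be so small that $\eta:=6\delta/(1-\theta)<\rho$.

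There is a continuous $h:X\to(-\infty,0]$ that is unbounded from below on every ball of radius $\delta$. To see this, take a maximal family $(x_i)$ with mutual distances at least $\delta/2$ and, $X$ being infinite-dimensional, a sequence of unit vectors $(u_n)$ with mutual distances at least $1/2$. The points $x_i+\delta u_n/8$ have mutual distances at least $\delta/16$, so Tietze's theorem gives $h\le0$ with $h(x_i+\delta u_n/8)=-n$. Every ball of radius $\delta$ contains all these points for some $i$.

Let $V=B_{\rho+\delta}(c)$ and
$$
f:=k+\delta-g+h\,d_V.
$$
Let $f_\alpha$ be equal to $f$ except at $z_\alpha$, where $f_\alpha(z_\alpha):=\min\{f(z_\alpha),0\}$. These functions belong to $\LSC(X)$. For $B=B_{\rho+\delta/2}(c)$ we have $r_B(f+g)=k+\delta$, whereas $\limsup_\alpha\inf_B(f_\alpha+g)\le\lim_\alpha g(z_\alpha)=k$. By the assumption on $\varphi$, the net $(f_\alpha)$ does not converge to $f$.

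Since $f_\alpha\le f$, it is condition (ii) that fails. So there are $x^*\in X^*$, with $x^*=0$ in case (a), and a ball $B'=B_\lambda(b)$ such that $\inf_{B'}(f_\alpha+x^*)<\inf_{B'}(f+x^*)$ for cofinally many $\alpha$. For these indices, $z_\alpha\in B'$, $f_\alpha(z_\alpha)=0$ and
\begin{equation}\label{sep}
f(x)+\la x^*,x-z_\alpha\ra>0\quad\text{for all }x\in B'.
\end{equation}
From $z_\alpha\in B'$ we get
\begin{equation}\label{radius}
\lambda\ge\tau(b)\ge\max\{m,\ \rho-\theta\|b-c\|\}.
\end{equation}
We claim that
\begin{equation}\label{inside}
\|b-c\|+\lambda\le\rho+3\delta.
\end{equation}
Write $b-c=\|b-c\|u$ with $\|u\|=1$. If \eqref{inside} failed, the ball $B_\delta(b+(\lambda-\delta)u)\subset B'$ would lie at a positive distance from $V$. Then $f$ would be unbounded from below on it, contrary to \eqref{sep}.

By \eqref{radius} and \eqref{inside}, $\|b-c\|\le\eta/2$ and $\lambda-\|b-c\|\ge\rho-\eta$. Hence $B_{\rho-\eta}(c)\subset B'\cap V$, and \eqref{sep} gives
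\begin{equation}\label{small}
g(x)\le k+\delta+\la x^*,x-z_\alpha\ra\quad\text{for all }x\in B_{\rho-\eta}(c).
\end{equation}

In case (a), this reads $\gamma(\rho-\eta+\|a-c\|)\le k+\delta$. Letting $\delta\to0$ yields $\rho+\|a-c\|\le\tau(a)$, and the reverse inequality is the Lipschitz property.

In case (b), use $g\ge\gamma(0)$ and minimize the right-hand side of \eqref{small} over $x$. As $\alpha$ ranges over a cofinal set, we obtain
$$
(\rho-\eta-\omega(c))\,\|x^*\|\le k+\delta-\gamma(0).
$$
Since $c$ is inner, $\|x^*\|$ stays bounded as $\delta\to0$. Every point of $B_\rho(c)$ is within $\eta$ of $B_{\rho-\eta}(c)$, and $g$ is Lipschitz on $B_\rho(c)$. So \eqref{small} implies \eqref{nec} when $\delta$ is small enough. Finally, $\gamma$ has a subgradient $q>0$ at $\tau(a)>0$. Applying \eqref{nec} with $q\eps$, using $\gamma(s)-\gamma(\tau(a))\ge q(s-\tau(a))$ and dividing by $q$, we get the version with the identity.

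The last assertion holds because $(f_\alpha)$ has the same index set as $(z_\alpha)$.
\end{proof}

\begin{theorem}\label{thW}
A radial penalty preserves Wijsman convergence on $X$ if and only if $X$ is conical. When $X$ is separable, the same is true for Wijsman convergence of sequences.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{positive}(a). Conversely, let $\tau$ be a type; we may assume $\inf\tau>0$. Ekeland's principle gives $c$ with $|\nabla\tau|(c)<1$, and then $\tau=\tau(c)+\|\cdot-c\|$ by Lemma \ref{test}(a). In a separable space every type is generated by a sequence, obtained by approximating $\tau$ on a countable dense set.
\end{proof}

\section{Slopes of types}\label{slopes}

In this section, $\varphi$ preserves slice convergence, $X=H\oplus_2Y$ is the decomposition of Proposition \ref{summand}, and $(z_\alpha)$ generates a type $\tau$ with $m=\inf\tau>0$. The assumption on $\varphi$ is used only through Lemma \ref{test}(b), applied to the net and to its restrictions to cofinal sets.

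Applying that lemma at two points, with the roles of $a$ and $c$ exchanged, we bound $\nu$ by the \emph{square} of their distance.

\begin{lem}\label{two}
Let $\kappa\in(0,1]$, and let $c_1,c_2\in X$ satisfy $|\nabla\tau|(c_i)<1$ and $\omega(c_i)\le(1-\kappa)\tau(c_i)$. Then
$$
\nu(c_2-c_1)\le\frac{6}{\kappa^2m}\,\|c_2-c_1\|^2.
$$
\end{lem}

\begin{proof}
Put $d=c_2-c_1$ and $\rho_i=\tau(c_i)$, and let $\eps>0$. Apply Lemma \ref{test}(b), in its version with the identity, to $(c,a)=(c_1,c_2)$. Then apply it, for the resulting subnet, to $(c,a)=(c_2,c_1)$. We obtain functionals $x_1^*,x_2^*$ and a subnet along which both inequalities hold. They remain valid when $z_\alpha$ is replaced by a weak$^*$ cluster point $w\in X^{**}$ of this subnet. Set
$$
u_i^*=\rho_ix_i^*,\qquad p_i=(w-c_i)/\rho_i .
$$
Then $\|p_i\|\le1-\kappa$. Since $\rho_1(p_1-p_2)=(\rho_2-\rho_1)p_2+d$, we also have $\|p_1-p_2\|\le2\|d\|/m$.

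Let $(x,j)\in J$. Evaluate the two inequalities at $c_1+\rho_1x$ and at $c_2+\rho_2x$ respectively, and use $\|\rho_1x-d\|\ge\rho_1-\la j,d\ra$ and $\|\rho_2x+d\|\ge\rho_2+\la j,d\ra$. This gives
\begin{equation}\label{sandwich}
-\eps-\la u_1^*,x-p_1\ra\ \le\ \la j,d\ra+\rho_2-\rho_1\ \le\ \eps+\la u_2^*,x-p_2\ra.
\end{equation}

Observe that if $\la u^*,x-p_i\ra\ge-A$ for all unit vectors $x$, then $\kappa\|u^*\|\le A$. The middle term of \eqref{sandwich} is at least $-2\|d\|$, so $\kappa\|u_2^*\|\le2\|d\|+\eps$. Hence
$$
D:=2\eps+\|u_2^*\|\,\|p_1-p_2\|\le2\eps+\frac{2\|d\|(2\|d\|+\eps)}{\kappa m}.
$$
The gap between the two outer terms of \eqref{sandwich} is nonnegative and at most $D+\la u_1^*+u_2^*,x-p_1\ra$. By the same observation, $\kappa\|u_1^*+u_2^*\|\le D$, so the gap is at most $3D/\kappa$.

It follows that the function $(x,j)\mapsto\la j,d\ra-\la u_2^*,x\ra$ maps $J$ into an interval of length $3D/\kappa$. This function is odd and $J=-J$, so its absolute value is at most $3D/(2\kappa)$. Thus $\nu(d)\le3D/(2\kappa)$, and it remains to let $\eps\to0$.
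\end{proof}

Because this bound is quadratic, $\nu$ vanishes on the difference of two points joined by arbitrarily fine chains of bounded length, provided the hypotheses of the lemma hold along the chains. We construct such chains by an approximate form of De Giorgi's minimizing movements (see \cite{AGS08}).

\begin{prop}\label{descent}
Let $a$ be an inner point with $\sigma:=|\nabla\tau|(a)<1/3$. Then
$$
\tau(a+y)\ge\tau(a)+(1-3\sigma)\|y\|\quad\text{for all }y\in Y.
$$
\end{prop}

\begin{proof}
Fix $\beta>\sigma$ and $\theta>\sigma$ with $\theta+2\beta<1$. Put $\mu=\beta-\sigma$ and $F=\tau+\beta\|\cdot-a\|$, so that
\begin{equation}\label{sharp}
F\ge F(a)+\mu\|\cdot-a\|.
\end{equation}
Choose $R>0$ and $\kappa\in(0,1]$ such that $\omega\le(1-\kappa)\tau$ on $B_R(a)$, and let
$$
A:=\{c\in X: F(c)\le F(a)+\mu R,\ \ |\nabla F|(c)<1-\beta\}.
$$
Then $a\in A\subset B_R(a)$ and $|\nabla\tau|<1$ on $A$. By Lemma \ref{two}, there is $C$ such that $\nu(c-c')\le C\|c-c'\|^2$ for all $c,c'\in A$.

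\smallbreak
\emph{Step 1. If $s>0$, $c\in A$ and $\|c-a\|>s$, there is $c'\in A$ with $\|c'-c\|\le s$ and $F(c')\le F(c)-\mu^2s/2$.}

Let $\Phi=F+\|\cdot-c\|^2/(2s)$, and let $c''$ be the point of the segment $[c,a]$ at distance $\mu s$ from $c$. By convexity and \eqref{sharp}, $F(c'')\le F(c)-\mu^2s$, so $\Phi(c'')\le F(c)-\mu^2s/2$. Take $\eta>0$ with $|\nabla F|(c)+2\eta<1-\beta$. Ekeland's principle gives $c'$ with $\Phi(c')\le\Phi(c'')$ and $|\nabla\Phi|(c')\le\eta$. In particular, $F(c')\le F(c)-\mu^2s/2$ and $t:=\|c'-c\|>0$.

The derivative of $\Phi$ at $c'$ in the direction $(c-c')/t$ is at least $-\eta$. By convexity of $F$, it is at most
$$
\frac{F(c)-F(c')}{t}-\frac ts\le|\nabla F|(c)-\frac ts .
$$
So $t/s\le|\nabla F|(c)+\eta<1$. Moreover, $|\nabla F|(c')\le\eta+t/s<1-\beta$, whence $c'\in A$.

\smallbreak
\emph{Step 2. $A\subset a+H$.}

Starting from $c\in A$, iterate Step 1. Since $F\ge F(a)$, we reach a point within $s$ of $a$ after at most $2R/(\mu s)$ steps. As $\nu$ is a seminorm,
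$$
\nu(c-a)\le\Big(\frac{2R}{\mu s}+1\Big)Cs^2 .
$$
Letting $s\to0$ gives $c-a\in H$.

\smallbreak
\emph{Step 3. Conclusion.}

Let $y\in Y$. Ekeland's principle gives $c$ with $|\nabla\tau|(c)\le\theta$ and
\begin{equation}\label{ek}
\tau(c)+\theta\|c-a-y\|\le\tau(a+y).
\end{equation}
Since $\tau(c)\ge\tau(a)-\sigma\|c-a\|$ and $\tau(a+y)\le\tau(a)+\|y\|$, it follows that $(\theta-\sigma)\|c-a\|\le2\|y\|$. Also $|\nabla F|(c)\le\theta+\beta<1-\beta$. So $c\in A$ when $\|y\|$ is small. Then $c-a\in H$, and therefore $\|c-a-y\|\ge\max\{\|c-a\|,\|y\|\}$. Now \eqref{ek} yields
$$
\tau(a+y)\ge\tau(a)+(\theta-\sigma)\|y\|.
$$
By convexity, this inequality extends from small $y$ to all $y\in Y$. Finally, let $\beta\to\sigma$ and $\theta\to1-2\sigma$.
\end{proof}

\begin{cor}\label{cone}
Assume that the net lies in $Y$, and let $a\in Y$ be an inner point at which the restriction of $\tau$ to $Y$ has slope at most $1/4$. Then $\tau(y)=\tau(a)+\|y-a\|$ for all $y\in Y$.
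\end{cor}

\begin{proof}
For $u\in H$ and $y\in Y$ we have $\tau(u+y)\ge\tau(y)$ and $\|u+y-a\|\ge\|y-a\|$, so $|\nabla\tau|(a)\le1/4$. By Proposition \ref{descent}, $a$ minimizes $\tau$ on $Y$, hence on $X$. Thus $|\nabla\tau|(a)=0$, and a second application of the proposition gives the result.
\end{proof}

\section{Stability of slice convergence}

We use the lemma of Krein, Krasnosel'ski\u{\i} and Milman \cite[Lemma 2.c.8]{LT77}: \emph{if $G$ and $G'$ are finite-dimensional subspaces of a normed space and $\dim G<\dim G'$, there is a unit vector $z\in G'$ with $d_G(z)=1$.}

\begin{theorem}\label{thS}
Let $X$ be a Banach space and $\varphi$ a radial penalty.

{\rm (a)} If $\varphi$ is subquadratic, it preserves slice convergence if and only if $X$ is a Hilbert space or $X=E\oplus_2Y$ with $E$ finite-dimensional Euclidean and $Y$ conical.

{\rm (b)} If $\varphi$ is not subquadratic, it preserves slice convergence if and only if $X$ is conical.
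\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{positive}. Assume that $\varphi$ preserves slice convergence. We may suppose $X$ infinite-dimensional. Write $X=H\oplus_2Y$ as in Proposition \ref{summand}.

Call a net $(\zeta_i)$ of unit vectors \emph{centered} if it is weakly null and generates a type $\tau_0\ge1$. For such a net, $0$ is an inner point and $|\nabla\tau_0|(0)=0$. So Proposition \ref{descent} gives
\begin{equation}\label{octa}
\lim_i\|\zeta_i-y\|=1+\|y\|\quad\text{for all }y\in Y.
\end{equation}

\emph{Case $\dim H=\infty$.} An orthonormal sequence of $H$ is centered, with $\tau_0(x)^2=1+\|x\|^2$. Comparison with \eqref{octa} shows that $Y=\{0\}$, so $X$ is a Hilbert space.

\smallbreak
\emph{Case $\dim H<\infty$.} Now $Y$ is infinite-dimensional. For every finite-dimensional subspace $G\subset X$ and every finite set $Q\subset X^*$, the lemma quoted above gives a unit vector of $Y$ that is annihilated by $Q$ and lies at distance $1$ from $G$. These vectors form a net indexed by $(G,Q)$, and a subnet of it is a centered net $(\zeta_i)$ contained in $Y$.

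We show that $Y$ is conical. Let $(y_\alpha)\subset Y$ generate a type $\tau$ on $Y$. For each index $\alpha$, all finite sets $S\subset Y$ and $Q\subset X^*$, and each integer $n\ge1$, use \eqref{octa} to choose a term $\zeta$ of the centered net such that
$$
\|y_\alpha+\zeta-y\|\ge\|y_\alpha-y\|+1-\tfrac1n\quad(y\in S),\qquad
|\la x^*,\zeta\ra|\le\tfrac1n\quad(x^*\in Q).
$$
The vectors $y_\alpha+\zeta$ form a net in $Y$, indexed by $(\alpha,S,Q,n)$, which generates on $X$ the type
$$
u+y\mapsto\big(\|u\|^2+(\tau(y)+1)^2\big)^{1/2}\qquad(u\in H,\ y\in Y).
$$
For this net, $\omega\le\tau$ on $Y$, so every point of $Y$ is inner. Ekeland's principle in $Y$ gives $a\in Y$ at which $\tau+1$ has slope at most $1/4$. By Corollary \ref{cone}, $\tau=\tau(a)+\|\cdot-a\|$ on $Y$.

\smallbreak
This proves (a), and also (b) when $H=\{0\}$. It remains to show that $\varphi$ is subquadratic when $H$ contains a unit vector $e$. In both cases above we found a centered net $(\zeta_i)$. Let $\rho\ge t>0$. Since $(\zeta_i)$ is weakly null and $e\in H$, we have $\|\rho\zeta_i-te\|^2\to\rho^2+t^2$. Apply \eqref{nec} to the net $(\rho\zeta_i)$ with $c=0$ and $a=te$, add the inequalities for $x=\rho e$ and $x=-\rho e$, and pass to the limit in $i$ and then in $\eps$. We get
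$$
\gamma(\rho-t)+\gamma(\rho+t)\le2\gamma\big(\sqrt{\rho^2+t^2}\big).
$$
So the continuous function $s\mapsto\gamma(\sqrt s)$ is midpoint concave, hence concave.
\end{proof}

In the spaces listed in (a), any finite sum of translates of subquadratic penalties preserves slice convergence. In particular, Theorems 6.2 and 6.3 of \cite{Las18} apply there with $\varphi_n=\sum_{i=1}^kt_i\|\cdot-a_i\|$, $t_i\ge0$, as soon as $(f_n)_n$ itself is slice convergent.

\section{Sequences and bounded functions}

A Banach space has the \emph{Schur property} if its weakly null sequences are norm null. We need the spreading models of Brunel and Sucheston (see \cite[Chapter I]{BL84}) in the following form. \emph{In a separable Banach space $Y$, every weakly null sequence of unit vectors has a subsequence $(x_n)$ such that
$$
\Big\|y+\sum_{i=1}^kt_ie_i\Big\|:=\lim_{\substack{n_1\to\infty\\ n_1<\dots<n_k}}\Big\|y+\sum_{i=1}^kt_ix_{n_i}\Big\|
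$$
exists for all $y\in Y$, $k\in\N$ and $t_i\in\R$. This seminorm on $Y\oplus c_{00}$ is unchanged when the basis $(e_i)$ of $c_{00}$ is replaced by a subsequence, and $\|\sum t_ie_i\|$ does not increase when the $t_i$ are multiplied by numbers in $[0,1]$.}

\begin{theorem}\label{thseq}
Let $X$ be separable without the Schur property, or reflexive and infinite-dimensional. A radial penalty $\varphi$ preserves slice convergence of sequences if and only if $X$ is a Hilbert space and $\varphi$ is subquadratic.
\end{theorem}

\begin{proof}
Only necessity needs a proof. Lemma \ref{test}(b) holds for sequences, hence so do the results of Section \ref{slopes}.

Assume first that $X=H\oplus_2Y$ is separable. If $\dim H=\infty$, the proof of Theorem \ref{thS} uses only an orthonormal sequence and gives the conclusion. Suppose $\dim H<\infty$. Then $Y$ fails the Schur property, so it carries a spreading model as above. Put
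$$
t_i=(-1)^i\min\{i,48-i\},\qquad v=\sum_{i=1}^{47}t_ie_i,\qquad v'=\sum_{i=1}^{47}t_ie_{i+1},
$$
and $L=\|e_1+\dots+e_{12}\|\ge1$. The vector $v+v'$ has $24$ coefficients equal to $1$, $24$ equal to $-1$, and no other nonzero ones, so $\|v+v'\|\le4L$. Since $t_i\ge12$ for $i=14,16,\dots,36$, we have $\|v\|\ge12L$. Hence, for every $y\in Y$,
$$
2\|v-y\|=\|v-y\|+\|v'-y\|\ge\|v-v'\|\ge2\|v\|-\|v+v'\|\ge\tfrac53\|v\|.
$$
Thus the weakly null sequence $z_n=\|v\|^{-1}\sum_it_ix_{n+i}\in Y$ generates a type with $\tau(0)=1$ and $\tau\ge5/6$. Ekeland's principle in $Y$, started from $0$ with $\theta=1/4$, gives $a\in Y$ with $\|a\|\le2/3$ at which the restriction of $\tau$ to $Y$ has slope at most $1/4$. This point is inner, because $\omega(a)=\|a\|<5/6$. By Corollary \ref{cone}, with $r=\tau(a)>0$,
$$
\lim_n\|y+t(z_n-a)\|=\|y\|+r|t|\qquad(y\in Y,\ t\in\R).
$$
We now argue as usual for $\ell_1$-types \cite{Mau83}. The convergence is uniform on compact sets of pairs $(y,t)$. So we can select inductively a subsequence $(w_k)_{k\ge1}$ of $(z_n-a)$ such that
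$$
\|y+tw_k\|\ge(1-2^{-k})(\|y\|+r|t|)\qquad(y\in\operatorname{span}\{w_1,\dots,w_{k-1}\},\ t\in\R).
$$
Then $(w_k)$ is equivalent to the canonical basis of $\ell_1$, which is impossible for a weakly convergent sequence.

Assume now that $X$ is reflexive and infinite-dimensional. By Lindenstrauss \cite{Lin66}, every separable subspace of $X$ is contained in a separable subspace $Z$ that is the range of a projection $P$ of norm one; we may take $Z$ infinite-dimensional. The conclusion of Lemma \ref{test}(b) holds in the space $Z$ for sequences. Indeed, carry out its proof in $X$, with $z_n,a,c\in Z$. The type is evaluated outside $Z$ only in \eqref{radius}, and there $\tau(b)$ can be replaced by $\tau(Pb)$, because $\|z_n-Pb\|\le\|z_n-b\|$ and $\|Pb-c\|\le\|b-c\|$. The argument of the separable case therefore shows that $\varphi$ is subquadratic and that $Z$ is a Hilbert space. So the parallelogram law holds in $X$.
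\end{proof}

In spaces with the Schur property, sequences may not suffice.

\begin{exe}
In $X=\R\oplus_2\ell_1$, every radial penalty preserves slice convergence of sequences. We check the hypothesis of Lemma \ref{suff}. A bounded sequence has a subsequence $z_n=(u_n,y_n)$ with $u_n\to u$, $y_n\to a$ coordinatewise and $\|y_n-a\|\to r$; we may assume $r>0$. Along a further subsequence, $y_n-a$ differs from a disjointly supported sequence by a norm null one. So there is $y^*\in\ell_\infty$ of norm one with $\la y^*,y_n-a\ra\to r$. Take $b$ as in \eqref{center}, and consider the affine function
$$
\ell_0(v,y)=(u-b_1)(u-v)+r\big(r-\la y^*,y-a\ra\big).
$$
Then $\ell_0(z_n)\to0$. For $(v,y)\in B_{\tau(b)}(b)$ and $t=\|y-a\|$,
$$
2\ell_0(v,y)\ge(v-u)^2+(t-r)^2,\qquad
\varphi(v,y)\le\gamma\Big(\sqrt{v^2+(\|a\|+t)^2}\Big).
$$
The last expression is continuous in $(v,t)$ and equals $\gamma(\tau(0))$ at $(u,r)$. Hence \eqref{maj} holds with $\ell=\gamma(\tau(0))+\eps+K\ell_0$ for $K$ large.

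The type generated by the canonical basis of $\ell_1$ shows that $X$ is not conical. By Theorem \ref{thS}(b), $\|\cdot\|^3$ thus preserves slice convergence on $X$ for sequences but not for nets.
\end{exe}

The limit function built in Lemma \ref{test} is continuous, but it is unbounded from below on some balls. This can be avoided in two cases, the second of which covers the spaces $L_p$, $1<p<\infty$.

\begin{prop}\label{bounded}
Theorem \ref{thW} remains true if only limits $f$ that are Lipschitz on bounded sets are considered. So do Theorems \ref{thS} and \ref{thseq} when $X$ is uniformly convex.
\end{prop}

\begin{proof}
In the proof of Lemma \ref{test}, the unboundedness of $h$ served only to derive \eqref{inside} from \eqref{sep}. We show that another choice of $h\le0$ does the same. Put $C=k+\delta-\gamma(0)$, so that $f\le C$. In both cases, \eqref{sep} implies $f\ge-M(\lambda)$ on $B'$ for a nondecreasing function $M:[m,\infty)\to[0,\infty)$ that does not depend on $h$.

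For Wijsman convergence, $x^*=0$ and $M=0$ will do. Let $X$ be uniformly convex with modulus $\delta_X$. Since $\tau(z_\alpha)\ge m$, two of the points $z_\alpha$ occurring in \eqref{sep} are at distance at least $m/2$. Their midpoint $z$ satisfies \eqref{sep} as well, and $B'$ contains the ball of center $z$ and radius $\lambda\,\delta_X(m/(2\lambda))$. Hence $\lambda\,\delta_X(m/(2\lambda))\,\|x^*\|\le C$. Since $f\ge-2\lambda\|x^*\|$ on $B'$, we may take $M(\lambda)=2C/\delta_X(m/(2\lambda))$.

Now let $h=-\psi(\|\cdot-c\|)$, where $\psi$ is positive, nondecreasing and locally Lipschitz, with $2\delta\psi>C+M$ on $[m,\infty)$. Then $f$ is Lipschitz on bounded sets. If \eqref{inside} failed, the point $x=b+\lambda u\in B'$ would satisfy $d_V(x)>2\delta$ and $\|x-c\|\ge\lambda$. This would give $f(x)\le C-2\delta\psi(\lambda)<-M(\lambda)$, a contradiction.
\end{proof}

Uniform convexity cannot simply be dropped from this statement.

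\begin{exe}
In $c_0$, no radial penalty preserves slice convergence, by Theorem \ref{thseq}. Yet if $(f_\alpha)$ is slice convergent to a function $f$ that is bounded from below on bounded sets, then $(f_\alpha+\varphi)$ is slice convergent to $f+\varphi$.

As in Lemma \ref{suff}, it suffices to rule out \eqref{fail}. We may assume that $\|z_\alpha\|\to s$ and, decreasing $\delta$, that $\gamma(s+\delta)\le\gamma(s)+\eps$. Choose $N\ge1$ with $|c_i|\le\delta/4$ for $i>N$. Along a subnet, $z_{\alpha,i}\to w_i$ for $i\le N$, and $\sup_{i>N}|z_{\alpha,i}|\to r\le\lambda+\delta/4$. Put
$$
b=\sum_{i\le N}(w_i+r)e_i,\qquad \ell(x)=K\sum_{i\le N}(x_i-w_i),
$$
where $K>0$ is so large that $f+K\delta/2\ge t+\eps-\gamma(s)$ on $B_{r+\delta}(b)$. Take $\eta>0$ with $N\eta\le\min\{\delta/4,\eps/K\}$, and let $x\in B_{r+\eta}(b)$. Then $x_i-w_i\ge-\eta$ for $i\le N$, so $\ell(x)\ge-\eps$. If $x_i-w_i>\delta$ for some $i\le N$, then $\ell(x)\ge K\delta/2$. Otherwise $x\in B_{\lambda+\delta}(c)$ and $\|x\|\le s+\delta$, so $f(x)\ge t+2\eps-\gamma(s)$. In both cases $(f+\ell)(x)\ge t+\eps-\gamma(s)$. But $z_\alpha\in B_{r+\eta/2}(b)$ eventually, and $\limsup_\alpha(f_\alpha+\ell)(z_\alpha)\le t-\gamma(s)$. This contradicts (W)(ii) for $(f_\alpha+\ell)$.
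\end{exe}

The last two examples show that restricting Theorem \ref{thS} to sequences, or to limits bounded from below on bounded sets, changes the answer in some spaces. We have not classified the spaces for these two variants beyond Theorem \ref{thseq} and Proposition \ref{bounded}.

{\small
\begin{thebibliography}{99}
\bibitem{AG06} A. Aizpuru, F. J. Garc\'{\i}a-Pacheco, $L^2$-summand vectors in Banach spaces, \emph{Proc. Amer. Math. Soc.} 134 (2006), 2109--2115.

\bibitem{AGS08} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, Basel, 2008.

\bibitem{BL84} B. Beauzamy, J.-T. Laprest\'e, \emph{Mod\`eles \'etal\'es des espaces de Banach}, Hermann, Paris, 1984.

\bibitem{BV94} J. M. Borwein, J. Vanderwerff, Dual Kadec-Klee norms and the relationships between Wijsman, slice, and Mosco convergence, \emph{Michigan Math. J.} 41 (1994), 371--387.

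\bibitem{DMT80} E. De Giorgi, A. Marino, M. Tosques, Problemi di evoluzione in spazi metrici e curve di massima pendenza, \emph{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.} 68 (1980), 180--187.

\bibitem{Eke74} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{EM04} K. El Hajioui, D. Mentagui, Slice convergence: stabilit\'e et optimisation dans les espaces non r\'eflexifs, \emph{ESAIM Control Optim. Calc. Var.} 10 (2004), 505--525.

\bibitem{GL00} M. Geoffroy, M. Lassonde, On a convergence of lower semicontinuous functions linked with the graph convergence of their subdifferentials, in: \emph{Constructive, Experimental, and Nonlinear Analysis}, CMS Conf. Proc. 27, Amer. Math. Soc., 2000, 93--109.

\bibitem{GL03} M. Geoffroy, M. Lassonde, Stability of slopes and subdifferentials, \emph{Set-Valued Anal.} 11 (2003), 257--271.

\bibitem{KW95} N. J. Kalton, D. Werner, Property $(M)$, $M$-ideals, and almost isometric structure of Banach spaces, \emph{J. Reine Angew. Math.} 461 (1995), 137--178.

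\bibitem{KM81} J.-L. Krivine, B. Maurey, Espaces de Banach stables, \emph{Israel J. Math.} 39 (1981), 273--295.

\bibitem{Lah96} J. Lahrache, Stability results for convergence of convex sets and functions in nonreflexive spaces, \emph{Publ. Mat.} 40 (1996), 67--83.

\bibitem{Las18} M. Lassonde, Subdifferential stability and subdifferential sum rules, arXiv:1812.11464.

\bibitem{Lim80} T.-C. Lim, Asymptotic centers and nonexpansive mappings in conjugate Banach spaces, \emph{Pacific J. Math.} 90 (1980), 135--143.

\bibitem{Lin66} J. Lindenstrauss, On nonseparable reflexive Banach spaces, \emph{Bull. Amer. Math. Soc.} 72 (1966), 967--970.

\bibitem{LT77} J. Lindenstrauss, L. Tzafriri, \emph{Classical Banach Spaces I}, Springer, Berlin, 1977.

\bibitem{Mau83} B. Maurey, Types and $\ell_1$-subspaces, in: \emph{Texas Functional Analysis Seminar 1982--1983}, Longhorn Notes, Univ. Texas, Austin, 1983, 123--137.
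\end{thebibliography}
}
\end{document}
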